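# A Two-thirds Law for Simulating Probabilistic Finite-state Automata with Recurrent Neural Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) language model can simulate a deterministic probabilistic automaton with $m=|Q||\Sigma|$ transitions by spending one neuron on each, and this construction has been put forward as optimal. We determine the worst-case cost up to logarithmic factors. A single ReLU layer of $O(m^{2/3}\log m)$ neurons, updated once per symbol, represents the automaton exactly. Conversely, some trigram models require $\Omega(m^{2/3}/\log m)$ neurons, even with real weights of unlimited precision and a constant error per symbol. For Heaviside networks we obtain the whole tradeoff with accuracy: error $\varepsilon$ costs $\tilde\Theta(\min\{m,(m^2\log(1/\varepsilon))^{1/3}\})$ neurons. Unweighted automata need only $m^{1/2+o(1)}$ neurons over any alphabet. Modeling probabilities is therefore polynomially more expensive than recognizing strings, and polynomially cheaper than previously thought.

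## 1 Introduction

This paper compares two kinds of language model (LM). A **deterministic probabilistic finite-state automaton** (DPFSA) with states $Q$ and alphabet $\Sigma$ is a table of $m=|Q||\Sigma|$ weighted transitions. An **RNN LM** updates one layer of neurons per symbol and obtains the next-symbol distribution from that layer by a linear map and a softmax. Svete and Cotterell (2023) proved that RNN LMs with Heaviside activations and DPFSAs have the same expressive power. We study the quantitative question behind this equivalence: How many neurons does a table of $m$ transitions cost?

The known answers are quadratically far apart. The weighted version of Minsky's (1954) construction uses $m$ neurons. The softmax bottleneck (Yang et al., 2018) gives a lower bound of $\Omega(\min\{|Q|,|\Sigma|\})$, which is at most of order $\sqrt m$, and counting the network's parameters gives no more. Unweighted automata can be compressed to about the square root of their number of states (Indyk, 1995). Svete and Cotterell argue that probabilities prevent such compression and that $\Omega(m)$ neurons are needed.

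We show that probabilities do raise the cost, and that the correct exponent is $2/3$. Table 1 summarizes the results.

| Task | Activation | Worst-case number of neurons |
|---|---|---|
| Recognize the language | Heaviside | $m^{1/2+o(1)}$ |
| Match probabilities, exactly or to a small constant error | ReLU | $\tilde\Theta(m^{2/3})$ |
| Match probabilities to error $\varepsilon$ | Heaviside | $\tilde\Theta(\min\{m,(m^2\log\frac1\varepsilon)^{1/3}\})$ |
| Match probabilities exactly | Heaviside | $\Theta(m)$ |

*Table 1: The cost of automata with $|Q||\Sigma|\le m$. Every network has one layer and takes one step per symbol. The tilde hides powers of $\log m$.*

The exponent has a simple source. Before an RNN reads a symbol, its state must already determine what it will predict after each possible symbol. It therefore carries $|\Sigma|$ distributions at once, which amounts to about $|\Sigma|^2$ numbers. For a trigram model this is $m^{2/3}$.

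The harder half is to show that no automaton is worse. The network may have far fewer neurons than the automaton has states, and it has no spare time step in which to decode a compressed state. We design state encodings that pass from one step to the next through a single layer of thresholds.

## 2 Finite-state Language Models

We write $[n]=\{1,\dots,n\}$, use $\mathbf e_j$ for a one-hot vector, and take $\log$ to base 2. The alphabet is $\Sigma=[k]$ with $k\ge2$, and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. An LM $p$ is specified by a distribution $p(\cdot\mid\boldsymbol y)$ on $\overline\Sigma$ for every prefix $\boldsymbol y\in\Sigma^*$.

**Definition 2.1.** A **DPFSA** consists of a set $Q$ of $N\ge 2$ states, an initial state $q_0$, a map $\delta\colon Q\times\Sigma\to Q$, and a distribution $p(\cdot\mid q)$ on $\overline\Sigma$ for each state. On input $y_1y_2\cdots$ it visits the states $q_t=\delta(q_{t-1},y_t)$ and predicts $p(\cdot\mid q_t)$. The pairs $(q,y)$ are its **transitions**, and $m=Nk$ is its **size**. It has **full support** if every $p(z\mid q)$ is positive.

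Missing transitions are modeled by giving them probability zero. An **unweighted automaton** has a set of accepting states in place of the distributions.

**Definition 2.2.** The **error** of an LM $\hat p$ at a prefix $\boldsymbol y$ is the total variation distance between $\hat p(\cdot\mid\boldsymbol y)$ and $p(\cdot\mid\boldsymbol y)$. We say that $\hat p$ **$\varepsilon$-approximates** $p$ if the error is at most $\varepsilon$ at every prefix of positive probability.

For $\varepsilon=0$ this is weak equivalence: the two LMs give every string the same probability.

## 3 Recurrent Neural Language Models

**Definition 3.1.** An **RNN** of size $D$ with activation $\sigma$ starts from $\mathbf h_0\in\mathbb R^D$ and computes
$$\mathbf h_t=\sigma(\mathbf U\mathbf h_{t-1}+\mathbf V\mathbf e_{y_t}+\mathbf b).$$
Together with a real output matrix $\mathbf E$, it defines the **RNN LM** $\hat p(\cdot\mid y_1\cdots y_t)=\operatorname{softmax}(\mathbf E\mathbf h_t)$. It is an **HRNN** if $\sigma$ is the Heaviside function $H(x)=\mathbb 1\{x>0\}$.

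The input to a neuron is thus a linear form in the previous hidden state plus an arbitrary function of the symbol.

**Definition 3.2.** $D_\sigma(m,\varepsilon)$ is the least $D$ such that every full-support DPFSA of size at most $m$ is $\varepsilon$-approximated by an RNN LM of size at most $D$ with activation $\sigma$.

We ask for full support only because the softmax cannot output zero. Our upper bounds hold for all DPFSAs when $\varepsilon>0$. They also hold for all DPFSAs when $\varepsilon=0$ if the softmax is replaced by the sparsemax, which fixes every probability vector.

**Definition 3.3.** A vector-valued function $F$ on $Q$ is **readable** from an RNN if some matrix $\mathbf A$ satisfies $\mathbf A\mathbf h_t=F(q_t)$ for all inputs and all $t\ge0$.

**On specifying networks.** We give each neuron $i$ an *intended value* $f_i(q,y)$, where $(q,y)=(q_{t-1},y_t)$ is the transition just taken. If
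$$F(\delta(q,y))=\sum_i f_i(q,y)\,\mathbf v_i\quad\text{for all }(q,y),\tag{1}$$
then the matrix with columns $\mathbf v_i$ reads $F$ from the intended hidden state. To handle $t=0$ we add a *start neuron* with column $F(q_0)$. It is the only active neuron at time 0 and is zero afterwards.

The reading matrix depends only on the intended values, so we may use it to define $\mathbf U$. By induction, it then suffices to check that every neuron takes its intended value at time $t$ if all neurons did at time $t-1$.

## 4 Simulating DPFSAs with Small RNNs

Our main result is the following.

**Theorem 4.1.** *The following bounds hold as $m\to\infty$, uniformly in $\varepsilon$.*

1. *For $0\le\varepsilon\le 1/128$,*
$$\Omega(m^{2/3}/\log m)\le D_{\mathrm{ReLU}}(m,\varepsilon)\le O(m^{2/3}\log m).$$
2. *For $0<\varepsilon\le1/128$,*
$$D_H(m,\varepsilon)=\tilde\Theta\big(\min\{m,\ (m^2\log(1/\varepsilon))^{1/3}\}\big).$$
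3. $D_H(m,0)=\Theta(m)$.

This section proves the upper bounds and §5 the lower bounds. We describe the networks in full here. The two combinatorial lemmas they use are proved in App. A.

### 4.1 Selectors

In Minsky's construction a neuron detects one transition. Our neurons detect large sets of transitions.

**Definition 4.2.** A **selector** is a set $S\subseteq Q\times\Sigma$ containing at most one transition out of each state.

Selectors are cheap because membership is an equality test: the state names a symbol, and the network compares it with the input. Fix an integer $M>k$. Suppose that, when the automaton is in state $q$, a linear form $\ell$ in the hidden state takes a value in $\{0,\dots,cM-1\}$, and that $\ell\equiv y\pmod M$ exactly when $(q,y)\in S$. Then
$$\mathbb 1_S(q,y)=\sum_{j=0}^{c-1}\big[H(\ell-y-jM+1)-H(\ell-y-jM)\big],\tag{2}$$
so $S$ costs $2c$ neurons. The first lemma supplies such forms from short encodings of the states.

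**Lemma 4.3.** *Let $1\le n\le N$, $B=32n$ and $s=\lceil\log(4N/n)\rceil$. There are maps $g_1,\dots,g_s\colon Q\to[B]$ such that the **addresses***
$$\phi(q)=(\mathbf e_{g_1(q)},\dots,\mathbf e_{g_s(q)})\in\{0,1\}^{sB}$$
*have the following property. For every squarefree $M>m$ and every selector $S$ with $|S|\le n$, there is a **key** $\mathbf w\in\{0,\dots,M-1\}^{sB}$ such that, for all $(q,y)\in Q\times\Sigma$,*
$$\langle\mathbf w,\phi(q)\rangle\equiv y\pmod M\iff(q,y)\in S.$$

The addresses are chosen before the selectors. This matters because the selectors we need will depend on the addresses.

The second lemma expresses a one-hot vector through selectors. The obstacle is that many symbols can lead from the same state to the same value. We represent that value differently for each of them, in the manner of a batch code (Ishai et al., 2004).

**Lemma 4.4.** *Let $g\colon Q\times\Sigma\to[B]$ and let $\mu,G,n$ be positive integers. Call $(q,y)$ **light** if at most $\mu$ symbols $y'$ satisfy $g(q,y')=g(q,y)$. There are selectors $S_1,\dots,S_R$ of size at most $n$ and vectors $\mathbf v_i\in\{0,\pm1\}^B$ such that*
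$$\sum_i\mathbb 1_{S_i}(q,y)\,\mathbf v_i=\begin{cases}\mathbf e_{g(q,y)}&\text{if }(q,y)\text{ is light},\\ \mathbf 0&\text{otherwise},\end{cases}$$
*and*
$$R=O\Big((B+\mu G)\log\big(N(B+\mu G)\big)+\Big(k+\frac mn\Big)\Big(1+\frac BG\Big)\Big).$$

### 4.2 Large Alphabets

When the alphabet is large, we can afford $N$ neurons, and the task is to avoid paying for all $Nk$ transitions.

**Lemma 4.5.** *For every automaton, $q\mapsto\mathbf e_q$ is readable from an HRNN of size $O((N+m^{2/3})\log m)$. Hence so is every function of the state.*

*Proof.* Given $\mathbf e_{q_{t-1}}$, any function of $q_{t-1}$ is a linear form. For a pair of states $(q,q')$, the neuron
$$H\big(\mathbb 1\{q_{t-1}=q\}+\mathbb 1\{\delta(q,y_t)=q'\}-1\big)\tag{3}$$
detects all transitions from $q$ to $q'$. If $k>N^2$, we use one such neuron for every pair, which makes $N^2<m^{2/3}$ neurons.

Otherwise $k\le m^{2/3}$. Apply Lemma 4.4 to $g=\delta$ with $B=n=N$ and $\mu=G=\lceil m^{1/3}\rceil$. This gives $O((N+m^{2/3})\log m)$ selectors. Each costs two neurons by (2), where $\ell$ is the symbol that the selector assigns to $q_{t-1}$, or 0 if there is none.

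The transitions that are not light join at most $m/\mu\le m^{2/3}$ pairs $(q,q')$. Each such pair gets a neuron (3) with vector $\mathbf e_{q'}$. Now (1) holds for $F(q)=\mathbf e_q$. ∎

### 4.3 Small Alphabets

When the alphabet is small, the network must have far fewer than $N$ neurons.

**Lemma 4.6.** *Let $r\ge1$ be an integer with $k^2r\le N$, and put $n=\lceil k\sqrt{Nr}\rceil$. Every $L\colon Q\to\{0,\dots,2^r-1\}^{k+1}$ is readable from an HRNN of size*
$$O\big(n\log^2(4N/n)\log m\big).$$
*The same bound with $r=1$ holds for a ReLU RNN and every $L\colon Q\to\mathbb R_{\ge0}^{k+1}$.*

*Proof.* The hypothesis gives $k^2\le n\le N$ and $n^2\ge Nk^2r$.

**The hidden states.** Arrange the states in an array with $n$ rows and $\lceil N/n\rceil\le n$ columns. Write $[u,j]$ for the state in row $u$ and column $j$. Take $B$, $s$ and $g_1,\dots,g_s$ from Lemma 4.3, and let $g_{s+1}=\operatorname{row}$ and $g_{s+2}=\operatorname{col}$. We keep the one-hot encodings of all $s+2$ maps readable.

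**Encoding the transitions.** Apply Lemma 4.4 to each $g_i\circ\delta$ with $\mu=k$ and $G=\lceil n/k\rceil$. Every transition is light. Since $\mu G\le2n$ and $B/G\le32k$, the number of selectors for each $i$ is
$$O(n\log m+k^2+Nk^2/n)=O(n\log m).$$
Fix a prime $M\in(m,2m]$. Every selector has size at most $n$, so it has a key $\mathbf w$. The quantity $\ell=\langle\mathbf w,\phi(q_{t-1})\rangle$ is linear in $\mathbf h_{t-1}$ and lies in $\{0,\dots,sM-1\}$. By (2), the selector costs $2s$ neurons.

Lemma 4.4 then gives (1) for all $s+2$ encodings of $q_t$. This closes the recurrence with $O(ns^2\log m)$ Heaviside neurons. For ReLU we double them, using $H(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$ on the integers.

**Encoding the outputs.** Consider ReLU first, and let $C$ be the largest entry of $L$. For each column $j$, symbol $y$ and coordinate $z$, add a neuron with input
$$L\big(\delta([\operatorname{row}(q_{t-1}),j],y)\big)_z-C\,\mathbb 1\{\operatorname{col}(q_{t-1})\ne j\}-C\,\mathbb 1\{y_t\ne y\}.\tag{4}$$
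The first term is taken to be zero at empty cells of the array. It depends only on the row of $q_{t-1}$, and the second term depends only on the column, so both are linear in $\mathbf h_{t-1}$.

This neuron outputs $L(q_t)_z$ if $(j,y)=(\operatorname{col}(q_{t-1}),y_t)$, and zero otherwise. Summing over $(j,y)$ reads $L(q_t)_z$.

For an HRNN, use (4) with $C=1$ separately for each of the $r$ bits of $L(\cdot)_z$. In both cases the number of added neurons is $\lceil N/n\rceil k(k+1)r=O(n)$. ∎

### 4.4 The Upper Bounds in Theorem 4.1

The two constructions meet at the same value. If $k^2r\le N$, then
$$n\log^2(4N/n)=O(n^{2/3}N^{1/3})=O\big((m^2r)^{1/3}\big),$$
and we use Lemma 4.6. If $k^2r>N$, then $N<(m^2r)^{1/3}$, and we use Lemma 4.5.

Consequently, every table of $r$-bit logits is readable from an HRNN of size $O((m^2r)^{1/3}\log m)$. Every table of nonnegative real logits is readable from a ReLU RNN of size $O(m^{2/3}\log m)$.

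For part 1, take $L(q)_z=\ln p(z\mid q)+C$ with $C$ large. With the sparsemax, take $L(q)_z=p(z\mid q)$.

For part 2, put $\gamma=\varepsilon/(2k+2)$ and use the logits $\frac\varepsilon2L(q)$, where
$$L(q)_z=\Big\lceil\tfrac2\varepsilon\ln\max\{p(z\mid q)/\gamma,\,1\}\Big\rceil.$$
These integers have $r=O(\log(1/\varepsilon)+\log\log 2k)$ bits. The number $\gamma\exp(\frac\varepsilon2L(q)_z)$ lies between $p(z\mid q)$ and $e^{\varepsilon/2}(p(z\mid q)+\gamma)$, so its sum over $z$ is at most $e^{\varepsilon}$. Hence
$$\hat p(z\mid q)\ge e^{-\varepsilon}p(z\mid q)\quad\text{for all }z.$$
This bounds both the total variation distance and the excess cross-entropy by $\varepsilon$.

Finally, Minsky's construction gives the bound $O(m)$ in parts 2 and 3.

## 5 Lower Bounds on the Size of RNN LMs

Both lower bounds examine a single step of the recurrence. Put $\kappa=\lfloor k/2\rfloor$ and group the symbols into pairs $(2z-1,2z)$ for $z\in[\kappa]$. Fix prefixes $\boldsymbol u_1,\dots,\boldsymbol u_a$, and let $\mathbf h(\boldsymbol u)$ denote the hidden state after $\boldsymbol u$. Every RNN LM satisfies
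$$\ln\frac{\hat p(2z-1\mid\boldsymbol u_xy)}{\hat p(2z\mid\boldsymbol u_xy)}=\sum_{i=1}^D\gamma_{z,i}\,\sigma(\alpha_{x,i}+\beta_{y,i}),\tag{5}$$
where $\alpha_x=\mathbf U\mathbf h(\boldsymbol u_x)+\mathbf b$, $\beta_y=\mathbf V\mathbf e_y$, and $\gamma_z$ is a difference of two rows of $\mathbf E$.

An automaton can choose the $ak\kappa$ quantities on the left independently. The right side depends on only $D(a+k+\kappa)$ numbers, because the $D^2$ entries of $\mathbf U$ enter only through the vectors $\alpha_x$.

### 5.1 Constant Error

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every $k\ge2$, some full-support trigram LM $p$ over $k$ symbols has the following property. Let $\hat p$ be any RNN LM with Heaviside, ReLU, sigmoid or tanh activation, arbitrary real weights, and size $D\le ck^2/\log k$. For every $t\ge2$, the expected error of $\hat p$ at a prefix of length $t$ drawn from $p$ exceeds $1/128$.*

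Here the prefix is drawn conditionally on the string having at least $t$ symbols. The proof is in App. A.3. By Pinsker's inequality, a network of this size pays a constant excess cross-entropy at every position from the third onwards.

A trigram LM is a DPFSA with $k^2+k+1$ states, so its size is at most $2k^3$. This proves the lower bound in part 1 of Theorem 4.1. It also proves the lower bound in part 2 when $\log(1/\varepsilon)\le2\log(8m)$.

### 5.2 Small Error

**Theorem 5.2.** *Let $a\ge k\ge2$, $m=3ak^2$ and $0\le\varepsilon\le(8m)^{-2}$. There is a full-support DPFSA over $k$ symbols, of size at most $m$, such that every HRNN LM that $\varepsilon$-approximates it has size*
$$D\ge\min\Big\{\frac{ak}2,\ \frac{c\,k^2\log(1/\varepsilon)}{\log m}\Big\}.$$
*Here $c>0$ is absolute, and the second term is infinite when $\varepsilon=0$.*

The proof is in App. A.4. To finish Theorem 4.1, write $\Lambda=\log(1/\varepsilon)$. If $2\log(8m)\le\Lambda\le m/48$, choose
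$$k=\big\lfloor(m/(6\Lambda))^{1/3}\big\rfloor\ge2,\qquad a=\big\lfloor m/(3k^2)\big\rfloor\ge k.$$
Both $ak$ and $k^2\Lambda$ are then $\Theta((m^2\Lambda)^{1/3})$, so $D=\Omega((m^2\Lambda)^{1/3}/\log m)$. For larger $\Lambda$, monotonicity in $\varepsilon$ gives $\Omega(m/\log m)$. For $\varepsilon=0$, taking $k=2$ gives $\Omega(m)$. This completes the proof of Theorem 4.1.

## 6 Discussion

### 6.1 The Cost of Probabilities

To attribute the exponent $2/3$ to the probabilities, we need the unweighted cost in the same model, with one step per symbol and an unrestricted alphabet. Say that an HRNN **recognizes** a language if membership is a linear threshold function of its last hidden state.

**Theorem 6.1.** *The language of every unweighted automaton with $N$ states and $k$ symbols is recognized by an HRNN of size $\min\{N,\sqrt{Nk}\}\cdot N^{o(1)}$. For all large $N$ and all $k\ge 2$, some such automata require size $\Omega(\min\{N,\sqrt{Nk}\}/\log^2N)$.*

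The proof is in App. B. The worst-case cost of probabilities is therefore $m^{1/6+o(1)}$ times that of recognition. This establishes the thesis of Svete and Cotterell (2023) in a form that survives approximation and unlimited precision.

Their quantitative claim that $\Omega(Nk)$ neurons are necessary holds only in a narrow setting. Theorem 5.2 proves it for exact Heaviside simulation over a fixed alphabet. Lemma 4.5 shows that it fails, even for exact Heaviside simulation, once $k=\omega(\log N)$. Theorem 4.1 shows that it fails over every alphabet for ReLU networks, and for Heaviside networks with any fixed positive error.

### 6.2 A Quadratic Softmax Bottleneck

The logits of a trigram LM have rank at most $k+1$. Its state fits in $O(\log k)$ neurons, and a network of size $k^{3/2}$ already has about as many parameters as its table. Nevertheless, it can require nearly $k^2$ neurons. Rank, memory and parameter count together thus underestimate the size of an RNN LM.

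The excess comes from reading the logits linearly. For $k\le N$, arrange the states in $\lceil\sqrt m\rceil$ rows. The network of App. B can expose the bits of the current row and column. One feed-forward ReLU layer turns these bits into one-hot vectors, and a second looks up the logits as in (4), now without the index $y$. With these two extra layers in the output head, $m^{1/2+o(1)}$ neurons suffice. For $k>N$, one extra layer of $N$ neurons does the same.

**A note on other recurrent cells.** For fixed $\varepsilon\in(0,1/128]$, sigmoid and tanh networks also have cost $\tilde\Theta(m^{2/3})$. The lower bound is Theorem 5.1. For the upper bound we use saturation (Omlin and Giles, 1996). Our Heaviside neurons have integer inputs, so we replace $H(x)$ by $\operatorname{sigmoid}(A(x-\frac12))$. For large $A$, a sufficiently small bound on the error in the hidden state is preserved at every step. The tanh differs from the sigmoid by an affine change of variables.

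For exact simulation the lower bound extends to single-layer LSTMs. Each coordinate of the new hidden state is a locally Lipschitz function of $O(1)$ numbers that depend on the prefix and $O(1)$ numbers that depend on the symbol. With $a=k$, the log-odds in (5) therefore lie in a locally Lipschitz image of $\mathbb R^{O(Dk)}$. This image has measure zero in $\mathbb R^{k^2\kappa}$ unless $D=\Omega(k^2)$. The same argument gives $D_{\mathrm{ReLU}}(m,0)=\Omega(m^{2/3})$ without the logarithm.

## 7 Related Work

The closest work is Svete and Cotterell (2023), from which we take the model and the question. Svete et al. (2024a) extend the $O(|Q||\Sigma|)$ construction to non-deterministic automata, using ReLU networks with nonlinear outputs, and discuss the softmax bottleneck as a lower bound. Hewitt et al. (2020) and Svete et al. (2024b) obtain much smaller networks for structured automata. The latter cover $n$-gram LMs whose logits are affine in a binary encoding of the context. Theorem 5.1 shows how much is lost without that assumption.

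Unweighted simulation was studied by Dewdney (1977), Alon et al. (1991), Indyk (1995) and Horne and Hush (1996). Their compressed networks spend several steps on each symbol. The bound $O(\sqrt{Nk}\log k)$ in the appendix of Svete and Cotterell (2023) is derived from Indyk's construction. Theorem 6.1 reaches that exponent with one step per symbol, and its lower bound is the usual counting argument. Sparse distributed codes have also been used to store automata in attractor networks (Cotteret et al., 2024) and to compute in superposition (Adler and Shavit, 2024), again with several steps or layers per operation.

Several of our tools are borrowed. Lemma 4.3 follows the principle of Bloomier filters and retrieval data structures (Chazelle et al., 2004; Dietzfelbinger and Pagh, 2008). Serving repeated requests from different coded copies, including by Reed–Muller codes, is the idea of batch codes (Ishai et al., 2004). Lookup by row and column is classical in threshold circuit synthesis (Lupanov, 1973).

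The count behind (5) is the one used for generic tensor rank (Strassen, 1983). Lizaire et al. (2024) use a related two-step tensor to compare second-order RNNs. Our use of sign patterns follows Goldberg and Jerrum (1995).

## 8 Conclusion

A DPFSA with $m$ transitions costs a single-layer ReLU RNN LM $\tilde\Theta(m^{2/3})$ neurons in the worst case, and trigram models attain this cost. Heaviside networks pay an additional cube root of the number of bits of accuracy, until they reach the size of Minsky's construction. Without probabilities, the exponent drops to $1/2$.

## Limitations

Theorem 4.1 is tight as a function of $m$ and $\varepsilon$. It does not determine the cost for every pair $(N,k)$. In particular, we do not know whether the bound $\tilde O(k\sqrt N)$ of Lemma 4.6 is optimal for $1\ll k\ll\sqrt N$. The size $m$ counts transitions of probability zero, so sparse automata may admit smaller networks. The constructions and hard instances are obtained by probabilistic and counting arguments, and the results concern representation only, not what training will find.

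## A Proofs

We use two published results and one elementary observation.

**Fact A.1** (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent Bernoulli variables and $R\ge6\,\mathbb EX$, then $\Pr[X\ge R]\le2^{-R}$.

**Fact A.2** (Warren, 1968; Pollack and Roy, 1993). There is an absolute constant $C_0$ such that $R$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(C_0\Delta R)^v$ sign vectors in $\{-,0,+\}^R$.

For $T\colon Q\times\Sigma\to\mathbb Z_{\ge0}$, call $\sum_yT(q,y)$ the *load* of $T$ at $q$, and write $|T|=\sum_{q,y}T(q,y)$.

**Fact A.3.** If all loads of $T$ are at most $\nu$, then $T$ is a sum of at most $\nu+|T|/n$ indicators of selectors of size at most $n$.

*Proof.* List the transitions out of each state with multiplicity. The $i$-th entries of the lists form a selector $S_i$, and there are at most $\nu$ of these. Cut each $S_i$ into $\lceil|S_i|/n\rceil$ pieces. ∎

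### A.1 Proof of Lemma 4.3

Choose all values $g_i(q)$ independently and uniformly. Call a nonempty set of states *bad* if, for every $i$, each member shares its value of $g_i$ with another member.

Fix a set of $t\le2n$ states and reveal its values under one $g_i$ in order. If no value is unique, at least $t/2$ of them repeat an earlier value. This has probability at most
$$2^t(t/B)^{t/2}=\Big(\frac{t}{8n}\Big)^{t/2}.$$
Since $s\ge2$ and $t\le2n$, we have $(t/(8n))^{s/2}\le2^{-s}\,t/(2n)$. The probability that some set of size at most $2n$ is bad is therefore at most
$$\sum_{t=1}^{2n}\Big(\frac{eN}t\cdot\frac{t}{2n2^s}\Big)^t\le\sum_{t\ge1}(e/8)^t<1.$$

Fix maps with no such bad set. The addresses of any set of at most $2n$ states are then linearly independent over every field. Indeed, the support of a dependence would contain a state whose address has a 1 in a coordinate where all the others have 0.

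Given $S$ and $M$, choose $\mathbf w$ uniformly among the solutions modulo $M$ of the equations $\langle\mathbf w,\phi(q)\rangle\equiv y$ for $(q,y)\in S$. Solutions exist by independence modulo each prime factor of $M$ and the Chinese remainder theorem. Since $M>k$, the required equivalence holds at every state that occurs in $S$.

For any other state $q$, the address $\phi(q)$ is independent of the constrained addresses modulo every prime factor, because $|S|+1\le2n$. Hence $\langle\mathbf w,\phi(q)\rangle$ is uniform modulo $M$, and it is congruent to a symbol with probability $k/M$. As $Nk/M<1$, some $\mathbf w$ avoids this at all such states. ∎

### A.2 Proof of Lemma 4.4

For each state, list its light transitions so that equal values of $g$ are consecutive, and color them cyclically with $1,\dots,\mu$. At a given state, the pairs (color, value of $g$) are then distinct, and each color occurs at most $\lceil k/\mu\rceil$ times.

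Choose independent uniformly random maps $\eta_1,\dots,\eta_\mu\colon[B]\to[G]$. For $a\in[\mu]$ and $u\in[G]$, put $\mathbf v_{a,u}=\sum_{x:\eta_a(x)=u}\mathbf e_x$. For all $a$ and $j$,
$$\mathbf e_j=\mathbf v_{a,\eta_a(j)}-\sum_{x\ne j:\ \eta_a(x)=\eta_a(j)}\mathbf e_x.\tag{6}$$
Define two families of indicator functions on transitions.

- $T_{a,u}$ marks the light transitions of color $a$ whose value $j$ has $\eta_a(j)=u$.
- $T_x$ marks the light transitions whose color $a$ and value $j$ satisfy $j\ne x$ and $\eta_a(j)=\eta_a(x)$.

By (6), the function $\sum_{a,u}T_{a,u}\mathbf v_{a,u}-\sum_xT_x\mathbf e_x$ equals $\mathbf e_{g(q,y)}$ on light transitions and zero elsewhere.

Because the pairs (color, value) at a state are distinct, the load of $T_{a,u}$ at that state is a sum of independent Bernoulli variables with total mean at most $\lceil k/\mu\rceil/G$. Conditionally on $\eta_1(x),\dots,\eta_\mu(x)$, the same holds for $T_x$, with mean at most $k/G$.

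Put $\lambda=\log(8N(B+\mu G))$. By Fact A.1 and a union bound, with probability at least $7/8$ all loads are at most $6\lceil k/\mu\rceil/G+\lambda$ and $6k/G+\lambda$, respectively. We always have $\sum_{a,u}|T_{a,u}|\le m$. By Markov's inequality, $\sum_x|T_x|\le2mB/G$ with probability at least $1/2$.

Fix maps for which both events occur, and apply Fact A.3 to each function. The number of selectors is at most
$$6(k+\mu)+\mu G\lambda+\frac{6Bk}G+B\lambda+\frac mn\Big(1+\frac{2B}G\Big),$$
which is within the stated bound. ∎

### A.3 Proof of Theorem 5.1

**The family.** For $\theta\in\{\pm1\}^{\Sigma\times\Sigma\times[\kappa]}$, define $p_\theta$ as follows. After a prefix ending in $xy$, the symbols $2z-1$ and $2z$ have probabilities
$$\frac{1+\theta_{xyz}/2}{k+1}\quad\text{and}\quad\frac{1-\theta_{xyz}/2}{k+1}.$$
All other conditional probabilities, including that of EOS, equal $1/(k+1)$. The probability of EOS is constant. Thus, conditionally on not ending, every symbol has probability at least $1/(2k)$ after every prefix.

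**Small error determines most signs.** Suppose that the expected error at length $t$ is at most $1/128$. For each $x\in\Sigma$, choose a prefix $\boldsymbol u_x$ of length $t-1$ that ends in $x$ and minimizes $\sum_y\operatorname{err}(\boldsymbol u_xy)$. The expected error is at least
$$\frac1{4k^2}\sum_{x,y}\operatorname{err}(\boldsymbol u_xy),$$
so the average of $\operatorname{err}(\boldsymbol u_xy)$ over $(x,y)$ is at most $1/32$.

If the sign of (5) differs from $\theta_{xyz}$, the $z$-th pair contributes at least $1/(2k+2)\ge1/(8\kappa)$ to $\operatorname{err}(\boldsymbol u_xy)$. The sign vector of (5) therefore differs from $\theta$ in at most a quarter of its $R=k^2\kappa$ entries. By the entropy bound for Hamming balls, one sign vector is this close to at most $2^{0.82R}$ choices of $\theta$.

**Counting sign vectors.** Treat the $v=D(2k+\kappa)\le3Dk$ numbers $\alpha,\beta,\gamma$ as free variables.

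For Heaviside and ReLU, first fix the signs of the $Dk^2$ linear forms $\alpha_{x,i}+\beta_{y,i}$. By Fact A.2 there are at most $(C_0Dk^2)^v$ choices. Under each choice, the expressions (5) are polynomials of degree at most 2, and they realize at most $(2C_0R)^v$ sign vectors.

For the sigmoid, substitute $A=e^{-\alpha}$ and $A'=e^{-\beta}$, so that $\sigma(\alpha+\beta)=1/(1+AA')$. For tanh, substitute $A=e^{-2\alpha}$ and $A'=e^{-2\beta}$, which gives $(1-AA')/(1+AA')$. Clearing the positive denominators leaves polynomials of degree at most $2D+1$. They realize at most $(C_0(2D+1)R)^v$ sign vectors.

For $D\le k^2$, the four activations together give $2^{O(Dk\log k)}$ sign vectors. With $D=\lfloor ck^2/\log k\rfloor$ and $c$ small, this is less than $2^{0.18R}$, so some $\theta$ is far from all of them. Smaller networks are covered by padding. The count does not depend on $t$ or on the prefixes, so the same $\theta$ works for every $t$. ∎

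### A.4 Proof of Theorem 5.2

**The family.** Let $\boldsymbol u_1,\dots,\boldsymbol u_a$ be the lexicographically first strings of length $\lceil\log_ka\rceil$. Give the automaton one state for each of the $n=ak$ strings $\boldsymbol u_xy$, one state for each of their proper prefixes, and a sink. This makes at most $ak+2a+\lceil\log_ka\rceil+1\le3ak$ states.

Draw the numbers $\tau_{xyz}$ independently and uniformly from $[0,1]$. After $\boldsymbol u_xy$, give the $z$-th pair of symbols total probability $2/(k+1)$ and log-odds $\tau_{xyz}$. Set all other probabilities to $1/(k+1)$.

Every probability is at least $1/(2k+2)$, so an $\varepsilon$-approximation has relative error at most $2(k+1)\varepsilon\le1/2$ on each of them. Its log-odds (5) are therefore within $\xi=8(k+1)\varepsilon$ of $\tau_{xyz}$.

**Counting hidden states.** Let $D\le n/2$. The hidden states after the strings $\boldsymbol u_xy$ form a matrix in $\{0,1\}^{n\times D}$. Each column is determined by the signs of $n$ linear forms in $a+k\le2a$ variables. By Fact A.2, at most $(C_0m)^{2aD}$ matrices can occur.

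**One matrix rarely suffices.** Fix such a matrix and let $W\subseteq\mathbb R^n$ be its column space, of dimension $d\le n/2$. For each $z$, the vector of log-odds (5) lies in $W$.

In a basis matrix of $W$, choose $d$ rows whose determinant is largest in absolute value. By Cramer's rule, every other coordinate is, on $W$, a linear combination of these $d$ coordinates with coefficients in $[-1,1]$.

Condition on these $d$ coordinates of $(\tau_{xyz})_{x,y}$. For this vector to be within $\xi$ of $W$ in the maximum norm, each remaining coordinate must fall in a fixed interval of length
$$2(d+1)\xi\le16n(k+1)\varepsilon\le8m\varepsilon\le\sqrt\varepsilon.$$
This has probability at most $\varepsilon^{n/4}$ for one $z$, and at most $\varepsilon^{n\kappa/4}$ for all $z$.

The probability that some HRNN LM of size $D$ succeeds is thus at most
$$(C_0m)^{2aD}\,\varepsilon^{ak\kappa/4}.$$
This is below 1 whenever $D<k\kappa\log(1/\varepsilon)/(8\log(C_0m))$, and it is zero when $\varepsilon=0$. Taking the largest $D\le n/2$ that satisfies this inequality, and padding smaller networks, proves the theorem. ∎

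## B Simulating Unweighted Automata over Any Alphabet

This appendix proves Theorem 6.1.

### B.1 The Upper Bound for $k>N$

Give the states distinct binary codes of length $O(\log N)$ that include the acceptance bit. For each state $q$ and bit position $i$, use the neuron
$$H\big(\operatorname{code}(\delta(q,y_t))_i-\operatorname{dist}(\operatorname{code}(q_{t-1}),\operatorname{code}(q))\big),$$
where $\operatorname{dist}$ is the Hamming distance. This distance is affine in $\operatorname{code}(q_{t-1})$. Summing the neurons over $q$ reads bit $i$ of $\operatorname{code}(q_t)$. The size is $O(N\log N)$.

### B.2 The Upper Bound for $k\le N$

Equation (2) needs the inner product with a key only modulo $M$. We exploit this by replacing identity (6) with much shorter identities over small prime fields.

**Parameters.** Let $n=\lceil\sqrt m\rceil$, so that $k\le n\le N$. Take the addresses of Lemma 4.3 and write $K=sB$ for their length. Put
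$$d=\lceil\sqrt{\log m}\rceil,\qquad P=\lceil dK^{1/d}\rceil+2.$$
Then $P=2^{\Theta(\sqrt{\log m})}$ and $(2P)^d\le(8d)^dK=m^{1/2+o(1)}$. For large $m$, the prime number theorem gives $2d$ distinct primes $\rho\in(P,2P]$. Their product $M$ is squarefree and exceeds $P^{2d}\ge K^2\ge m$.

For each $\rho$, the polynomials on $\mathbb F_\rho^d$ of total degree at most $\rho-2$ form a space of functions of dimension
$$\binom{\rho-2+d}{d}\ge\Big(\frac{\rho-2}d\Big)^d\ge K.$$
Hence there are points $x_{\rho,1},\dots,x_{\rho,K}$ at which the values of such a polynomial can be prescribed freely. Since $\sum_{\tau\in\mathbb F_\rho}\tau^j=0$ for $0\le j\le\rho-2$, every such polynomial $f$ satisfies
$$f(x)=-\sum_{\tau\ne0}f(x+\tau v)\quad\text{for all }x,v\in\mathbb F_\rho^d.\tag{7}$$

**The hidden states.** Consider a transition $(q,y)$, a prime $\rho$, and one of the $s$ coordinates $u$ at which $\phi(\delta(q,y))$ equals 1. For each such triple, draw an independent uniform $v\ne0$ and form the punctured line $\{x_{\rho,u}+\tau v:\tau\ne0\}$. Let $T_{\rho,x}(q,y)$ count how many of the $s$ lines drawn for $(q,y)$ and $\rho$ contain the point $x$.

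A line contains a given point with probability at most $(\rho-1)/(\rho^d-1)\le\rho^{1-d}$. Each load of $T_{\rho,x}$ is thus a sum of independent Bernoulli variables with mean at most $ks\rho^{1-d}\le\rho$, using $ks\le K\le\rho^d$. By Fact A.1, it exceeds $6\rho$ with probability at most $2^{-6P}$. There are only $m^{O(1)}$ loads, so we can fix lines for which none does.

By Fact A.3, the functions $T_{\rho,x}$ decompose into a total of at most
$$\sum_\rho\Big(6\rho^{d+1}+\frac{ms\rho}n\Big)=m^{1/2+o(1)}$$
selectors of size at most $n$. Add at most $k+m/n\le2n$ selectors that decompose the set of transitions entering an accepting state. Any other Boolean function of the state can be exposed at the same cost.

The network computes the indicators of all these selectors. In particular, each $T_{\rho,x}(q_{t-1},y_t)$ is linear in $\mathbf h_t$, and so is acceptance.

**Encoding the transitions.** Let $\mathbf w$ be the key of one of the selectors. For each $\rho$, choose a polynomial $f_\rho$ of degree at most $\rho-2$ with $f_\rho(x_{\rho,u})\equiv w_u\pmod\rho$ for all $u$. Let $\omega_{\rho,x}\in\{0,\dots,M-1\}$ be congruent to $-f_\rho(x)$ modulo $\rho$ and to 0 modulo the other primes. Define
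$$\ell=\sum_{\rho,x}\omega_{\rho,x}\,T_{\rho,x}(q_{t-1},y_t).$$
This is a linear form in $\mathbf h_t$. By (7), it is congruent to $\langle\mathbf w,\phi(q_t)\rangle$ modulo every $\rho$, and hence modulo $M$. Giving the start neuron the weight $\langle\mathbf w,\phi(q_0)\rangle\bmod M$ covers $t=0$.

For every transition, $\sum_{\rho,x}T_{\rho,x}=\sum_\rho s(\rho-1)<4dsP$. Therefore $0\le\ell<cM$ with $c=4dsP=m^{o(1)}$. By (2), the selector is evaluated at the next step with $2c$ neurons.

Which of these neurons fire can depend on more than the last transition, since the value of $\ell$ is prescribed only modulo $M$. The rest of the network uses them only through the signed sum (2), which is the indicator of the selector. The induction of §3 therefore applies to these sums. The total size is $m^{1/2+o(1)}$, which is $\sqrt{Nk}\cdot N^{o(1)}$ because $m\le N^2$.

### B.3 The Lower Bound

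By ignoring symbols, we may assume $k\le N$. Take a complete binary tree of depth $h=\lfloor\log N\rfloor-2$, with edges labeled by two of the symbols. Send each of the $k$ transitions out of each leaf to an accepting or a rejecting sink, and send all remaining transitions to the rejecting sink. This uses at most $N$ states and gives at least $2^{Nk/8}$ acceptance patterns on a fixed set of at most $Nk$ strings of length $h+1$.

We count the patterns that HRNNs of size $D$ can produce, one time step at a time. Given the previous hidden states on these strings, a neuron's values are determined by the signs of at most $Nk$ linear forms in $D+k+1$ variables. At the first step, $\mathbf U\mathbf h_0$ is absorbed into the bias. By Fact A.2, each neuron at each step has at most $(C_0Nk)^{D+k+1}$ behaviors, and the same holds for the acceptance test. It follows that
$$D(D+k)\log^2N=\Omega(Nk).$$
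If $D\ge k$, this gives $D=\Omega(\sqrt{Nk}/\log N)$. Otherwise it gives $D=\Omega(N/\log^2N)$. Both imply the stated bound. ∎
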